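\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\def\begproof{\noindent{\bf Proof: }}
\def\endproof{\par\rightline{\vrule height5pt width5pt depth0pt}\medskip}
\def\step#1{\par\medskip\noindent\textbf{#1}\ }
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\calP{\mathcal{P}}
\def\K{\mathcal{K}}

\begin{document}

\begin{center}
{\LARGE Consensus Finding under Persistent Connectivity:\\[1mm]
An Exact Criterion for Monotone Conditions\\[2mm]
and a One-Third Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 4mm

\begin{abstract}
We study consensus in directed switching networks with no reciprocity and no bound on the
intercommunication intervals. All that is assumed is a monotone condition on the persistent
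graph, which consists of the links that are active infinitely often. The agents have labels,
communicate in synchronous rounds, and may use unlimited memory and message size.
For every such condition we determine, by a finite combinatorial criterion,
whether there is a protocol that achieves asymptotic consensus.
In particular, if all links are allowed and at least $k$ of the $N$ agents are guaranteed to be
roots of spanning trees of the persistent graph, then a protocol exists if and only if $k>N/3$.
Thus, for $N\ge3$, no protocol works under the sole assumption of a persistent spanning tree.
In the same setting, consensus in finite time is possible exactly for $k>N/2$, and the consensus
value can be made a function of the initial datum alone exactly for $k=N$.
\end{abstract}

\section{Introduction}

In flocking, formation control and sensor networks, a group of agents has to agree on a common
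value over links that are one-directional and come and go. A basic question is how much
connectivity this requires. The natural object is the \emph{persistent graph}, formed by
the links that keep reappearing. If it is allowed to have no spanning tree, two groups may never
hear from each other, and agreement cannot be guaranteed.

The classical theorems for averaging schemes add one of two further hypotheses. The first
concerns timing: a spanning tree must appear in every time window of a fixed length
\cite{JLM,Moreau,RB}. The second is reciprocity of the interactions \cite{Moreau,BHOT,HT,MG}.
Without either, averaging can fail already for three agents \cite{Moreau,BHOT}.
Haskovec \cite{Has} proposed a third option, namely to pay for the missing time bounds with more
connectivity, by asking for an infinite amount of time in a strongly connected topology.
For the linear scheme considered there this is not enough (see Remark \ref{rem:linear}).
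The trade itself is sound, however, once the protocol may be chosen: if the persistent graph is
strongly connected, the agents can simply forward the largest initial value they have seen.
This raises the question of the exact price. Which connectivity conditions, between a spanning tree
and strong connectivity, allow \emph{some} protocol to succeed without any time bounds?

For general protocols the following is known. When the topology of each round is chosen freely
from a given family, consensus can be found asymptotically if and only if every member of the
family has a spanning tree \cite{CFN}. Charron-Bost and Moran \cite{CM} obtained consensus in
finite time (stabilizing consensus) when spanning trees appear with bounded delay, and left open
whether a persistent spanning tree suffices. Felber and Rincon Galeana \cite{FR} showed that it
does not, even for two agents, whereas asymptotic consensus of two agents remains possible.
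Their paper is the closest to ours. A characterization of stabilizing consensus through the
topology of the space of infinite executions is given in \cite{SFR}. We are not aware of a result that
decides the asymptotic problem under a persistent spanning tree for three or more agents.

In this paper we answer the question for every monotone condition on the persistent graph,
that is, every condition that is preserved when links are added. We work with labeled agents
in synchronous rounds and do not restrict memory or message size.
To each condition we attach a finite directed graph, and we prove that asymptotic consensus is
achievable if and only if this graph has no cycle. We also determine when consensus is achievable
in finite time, and when its value can be an invariant of the initial datum.
If all links are allowed and the condition is that at least $k$ agents are roots of persistent
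spanning trees, the three answers are
\[
   k>N/3,\qquad k>N/2,\qquad k=N .
\]
The two-agent results of \cite{FR} are the case $N=2$, $k=1$.
The impossibility of asymptotic consensus extends to randomized and continuous-time protocols.
The protocol in the positive part is explicit and linear in the initial datum. It depends on the
given condition, and we make no claim about its efficiency.

Some ingredients of the proof are borrowed. Step 1 adapts the locking sequences of
Blum and Blum \cite{BB}, and Step 2 extends the mechanism of the three-agent examples of
\cite{Moreau,BHOT} to arbitrary protocols. Intersecting quorums and numbered levels of averaging
are standard tools \cite{ABD,DLPSW,Moran}. The negative result on finite-time consensus in Step 7
is the argument of \cite{FR}, applied to groups of agents.

\section{Problem statement}

Let $V=\{1,\dots,N\}$ be the set of agents, with initial datum $\xi(0)\in\R^N$.
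We fix a directed graph $H$ on $V$, without loops, whose edges are the links that may be used,
and we identify graphs with their sets of links. A \emph{schedule} is a sequence of graphs
$G(1),G(2),\dots\subseteq H$. If $j\to i$ belongs to $G(t)$, then $i$ receives a message from $j$
in round $t$. The \emph{persistent graph} consists of the links that belong to infinitely many $G(t)$.

An \emph{event} is a pair $(i,t)$ with $i\in V$ and an integer $t\ge0$. The event $(i,t)$ is preceded
by $(i,t-1)$, by $(j,t-1)$ whenever $j\to i$ is in $G(t)$, and by everything that precedes these.
The \emph{view} $\Pi_i(t)$ consists of $(i,t)$ and the events preceding it, together with the links
leading to these events and the values $\xi_j(0)$ for the events $(j,0)$ among them.
For $S\subseteq V$ we put
\[
   \Pi_S(t)=\bigcup_{i\in S}\Pi_i(t),
\]
and we say that $S$ \emph{knows} at time $t$ whatever is contained in $\Pi_S(t)$.
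This is weaker than saying that every member of $S$ knows it.
A \emph{protocol} is any rule that assigns the state $\xi_i(t)\in\R$, $t\ge1$, as a function of the view
$\Pi_i(t)$. Every deterministic distributed algorithm in this model is of this form.

A link \emph{enters} $S$ if it starts outside $S$ and ends in $S$. We write $H_S$ for $H$ with the links
entering $S$ removed. A nonempty set is \emph{closed} in a graph $P$ if no link of $P$ enters it.
We denote by $R(P)$ the set of \emph{roots} of $P$, the agents having a directed path to every agent.
If $R(P)\neq\emptyset$, that is, if $P$ has a spanning tree, then $R(P)$ is a strongly connected
component and is the smallest closed set. Otherwise $P$ has two disjoint closed sets.

We shall use two evident properties of views.
\begin{itemize}
\item[(V1)] While no link enters $S$, the views of the members of $S$ are not affected by the links that
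end outside $S$. If no link has ever entered $S$, they are not affected by the initial values outside $S$ either.
\item[(V2)] If the persistent graph has a path from $j$ to $i$, then $i$ eventually knows each event of $j$.
Otherwise $i$ only ever knows finitely many events of $j$.
\end{itemize}

\begin{defin}
A \emph{monotone condition} is a nonempty family $\calP$ of subgraphs of $H$ such that
$P\in\calP$ and $P\subseteq P'\subseteq H$ imply $P'\in\calP$.
A protocol achieves \emph{asymptotic consensus} under $\calP$ if, for every initial datum and every
schedule with persistent graph in $\calP$, there is a $\xi^\infty$ in the convex hull of
$\{\xi_1(0),\dots,\xi_N(0)\}$ with
\[
   \lim_{t\to\infty}\xi_i(t)=\xi^\infty,\qquad i=1,\dots,N .
\]
It achieves consensus \emph{in finite time} if, in addition, $\xi_i(t)=\xi^\infty$ for all $i$ and all
sufficiently large $t$. The agents are not required to know when this has happened.
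\end{defin}

Suppose that some $P\in\calP$ has two disjoint closed sets. Giving them the initial values $0$ and $1$ and
taking $G(t)\equiv P$ defeats every protocol, by (V1). We may therefore assume that all graphs in $\calP$
have a spanning tree.

\begin{defin}\label{def:pair}
The \emph{root sets} of $\calP$ are the members of $\K=\{R(P):P\in\calP\}$.
A pair $(K,U)$ is \emph{admissible} if there is a $P\in\calP$ such that $R(P)=K$ and $U$ is closed in $P$.
A \emph{move} is a triple $(K,U,K')$, where $(K,U)$ is admissible, $K'\in\K$, and
\[
   K'\subsetneq K\qquad\mbox{or}\qquad K'\subseteq U\setminus K .
\]
In the second case the move is a \emph{jump}.
The \emph{pair graph} $\Gamma$ has as vertices the ordered pairs of disjoint root sets.
For every move $(K,U,K')$ and every root set $L$ disjoint from $U$, it has the arcs
\[
   (K,L)\to(K',L)\qquad\mbox{and}\qquad (L,K)\to(L,K').
\]
\end{defin}

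One should think of a vertex $(K,L)$ as two groups that hold different values. Each has to keep its value,
because it might be the true set of roots. Along an arc, one group hands its value to another group,
using only the agents in $U$, while the second value is left alone.

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\calP$ be a monotone condition all of whose graphs have a spanning tree.
\begin{itemize}
\item[(a)] A protocol achieving asymptotic consensus under $\calP$ exists if and only if the pair graph
$\Gamma$ has no directed cycle. It can then be chosen so that each $\xi_i(t)$ is a convex combination
of the initial values, with coefficients that depend only on the schedule.
\item[(b)] A protocol achieving consensus in finite time under $\calP$ exists if and only if any two
root sets intersect.
\item[(c)] A protocol achieving asymptotic consensus under $\calP$, with $\xi^\infty$ independent of the
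schedule, exists if and only if some agent belongs to all root sets.
\end{itemize}
\end{theorem}

\begproof
Steps 1 and 2 prove necessity in (a), and Steps 3--6 prove sufficiency. Step 7 treats (b) and (c).

\step{Step 1: Locking.}
Fix a protocol achieving asymptotic consensus under $\calP$, and an initial datum.
A \emph{history} is a finite initial part of a schedule.
Let $(K,U)$ be admissible. By monotonicity, $H_K\cap H_U\in\calP$.
We say that a history of length $T$ \emph{locks} $(K,U)$ in a closed interval $J$ if
\[
   \xi_i(t)\in J\qquad\mbox{for all } i\in U,\ t\ge T,
\]
in every continuation by rounds contained in $H_K\cap H_U$. Appending such rounds preserves the lock.
For $K\in\K$ the pair $(K,K)$ is admissible, and we speak simply of locking $K$.

\emph{Claim.} For every $\eps>0$, every history can be extended to one that locks $(K,U)$ in an interval of
length $\eps$, using only links of $H_K\cap H_U$ that lie inside $U$.

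Let $Q$ be the set of these links and fix $u\in U$. Suppose that the claim fails for some history.
Then no extension of it by rounds contained in $Q$, say to length $T$, locks $(K,U)$ in the interval of
length $\eps$ centered at $\xi_u(T)$. Hence each such extension can be continued until
\begin{equation}\label{osc}
   |\xi_i(t)-\xi_u(T)|>\eps/2\qquad\mbox{for some } i\in U,\ t\ge T,
\end{equation}
and by (V1) this can be done with rounds contained in $Q$. Do so, append the round $Q$, and repeat forever.
Finally, add to each of the new rounds all links of $H$ that end outside $U$. This does not change the states
in $U$. The resulting schedule has persistent graph $H_K\cap H_U\in\calP$, and \eqref{osc} holds for
arbitrarily large $T$. This contradiction proves the claim.

We also note that if $(K,U,K')$ is a move, then a history locking $(K,U)$ in $J$ locks $K'$ in $J$.
Indeed, in a continuation by rounds contained in $H_{K'}$ we may delete all links that end outside $K'$,
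by (V1). The remaining links lie inside $K'$, and they belong to $H_K\cap H_U$ because $K'\subseteq K$ or
$K'\subseteq U\setminus K$.

\step{Step 2: A cycle prevents consensus.}
Suppose that $\Gamma$ has a cycle, and let $(K,L)$ be one of its vertices. Take the initial value $0$ on $K$
and $1$ elsewhere. We apply the Claim infinitely often, the $n$-th time with $\eps_n=2^{-n-2}$.
First we lock $K$ in an interval $I$, and then $L$ in an interval $I'$. No link has entered $K$ so far.
If we continued with $H_K$ forever, the members of $K$ would have the same views as for the initial datum $0$,
and their states would tend to $0$. Hence $0\in I$, and in the same way $1\in I'$.

We now go around the cycle forever, keeping both sets of the current vertex locked.
At each vertex, again denoted by $(K,L)$, we append the round $H_K\cap H_L$, which preserves both locks.
Let the next arc be given by a move $(K,U,K')$ of the first set; moves of the second set are treated alike.
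We use the Claim to lock $(K,U)$ in an interval $J$. The added links lie inside $U$, so they do not enter $L$,
and they do not enter $K$. Both old locks therefore persist, and $J$ meets the interval in which $K$ was locked.
By Step 1, $K'$ is now locked in $J$. Since $\sum\eps_n=1/4$, the first set is always locked within
$[-1/4,1/4]$ and the second within $[3/4,5/4]$. So there is no consensus.

It remains to see that the persistent graph belongs to $\calP$. A component of the pair that changes along
the cycle makes at least one jump, because all other moves reduce its size. Hence no agent belongs to
that component at all vertices of the cycle.
Note also that the round $H_K\cap H_L$ contains all links of $H$ that end outside $K\cup L$ or lie inside $K$ or inside $L$.
If one component is constantly equal to $L$, it follows that every link of $H_L\in\calP$ is persistent.
Suppose that both components change. An agent cannot pass from one component to the other along a single arc,
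so every agent is outside both components at some vertex. Then every link of $H\in\calP$ is persistent.
In both cases we have a contradiction.

\step{Step 3: The protocol.}
From now until the end of Step 6, $\Gamma$ has no cycle.
The agents create \emph{proposals} for the consensus value. Each root set holds one proposal at a time,
and proposals are copied along moves. A root set abandons its proposal when it hears of a competing one.
The rules are arranged so that two old proposals can survive together only by walking in $\Gamma$.
All ties below are broken by a fixed order.

\smallskip
\emph{Proposals.} A root set is called \emph{large} if it meets every root set.
The events $(i,0)$ are the proposals of level $0$. For $t\ge1$, let $r$ be the highest level of a proposal
strictly preceding $(i,t)$. Then $(i,t)$ is a proposal, of level $r+1$, if and only if there are a proposal $p$ of
level $r$, a large root set $B$ and a time $b<t$ such that every member of $B$ knows $p$ at time $b$, and
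$\Pi_B(b)\subseteq\Pi_i(t)$. Each agent makes at most one proposal of each level.
For $K\in\K$, let $\lambda_K(t)$ be the highest level of a proposal in $\Pi_K(t)$. The \emph{default} $d_K(t)$ is
the proposal of this level in $\Pi_K(t)$ made by the agent with the smallest label.

\smallskip
\emph{Reports.} Each $K\in\K$ will \emph{hold} at time $t$ a proposal $y_K(t)\in\Pi_K(t)$, defined below.
Given $K$ and a time $a$, let $a'>a$ be the first time at which every member of $K$ knows $\Pi_K(a)$.
A set $S$ \emph{knows the report} $(K,a)$ at time $t$ if $a'$ exists and $\Pi_K(a')\subseteq\Pi_S(t)$.
This forces $t>a$. The \emph{content} of the report is $y_K(a)$.

We say that the time $s\ge1$ \emph{disturbs} a proposal $x$ at $K$ if $\lambda_K(s)>\lambda_K(s-1)$, or if
at time $s$ the set $K$ knows a report that it did not know at time $s-1$ and whose content is neither $x$ nor $d_K(s)$.

\smallskip
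\emph{Transfers.} Given a move $(K,U,K')$ and a time $a$, let $b$ be the first time at which every member of $U$
knows the report $(K,a)$. Let $t>b$ be the first time with $\Pi_U(b)\subseteq\Pi_{K'}(t)$.
If both times exist, we speak of a \emph{transfer} with content $x=y_K(a)$, which starts at time $a$ and
\emph{arrives} at $K'$ at time $t$. The transfer is \emph{clean} if $y_K(s)=x$ for all $s\in[a,b]$, and no time
in $(a,t]$ disturbs $x$ at $K'$.

\smallskip
\emph{Held proposals.} Put $y_K(0)=d_K(0)$. For $t\ge1$ there are two cases.
\begin{itemize}
\item If transfers arrive at $K$ at time $t$, select one of them. If it is clean, $y_K(t)$ is its content.
Otherwise $y_K(t)=d_K(t)$.
\item If none arrives, then $y_K(t)=d_K(t)$ when $t$ disturbs $y_K(t-1)$ at $K$, and $y_K(t)=y_K(t-1)$ otherwise.
\end{itemize}
Besides the pattern of events in $\Pi_K(t)$, these rules refer only to proposals $y_L(s)$ with $s<t$ and
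$\Pi_L(s)\subseteq\Pi_K(t)$. By induction, $y_K(t)$ is a function of $\Pi_K(t)$. A single member of $K$ need not be
able to evaluate it at time $t$, but any agent that knows the report $(K,t)$ can.

\smallskip
\emph{Values and states.} The value of the proposal $(i,0)$ is $\xi_i(0)$. The \emph{ingredients} of a proposal
$q=(i,t)$ of level $\ell\ge1$ are the proposals of level $\ell-1$ in $\Pi_i(t)$, and the contents of those reports
$(K,a)$ known to $i$ at time $t$ for which $\lambda_K(a)\ge\ell-2$.
They form a nonempty set of proposals that strictly precede $q$ and so have level at most $\ell-1$.
The value $v(q)$ is the arithmetic mean of their values.
Finally, agent $i$ takes the report $(K,a)$ with the largest $a$ that it knows at time $t$, and sets
\begin{equation}\label{output}
   \xi_i(t)=v\bigl(y_K(a)\bigr).
\end{equation}
If it knows no report, $\xi_i(t)=\xi_i(0)$. The initial values enter only through the means, so the protocol has the
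linear form stated in (a).

\smallskip
We fix a schedule with persistent graph $P\in\calP$ and put $R=R(P)$. Paths and components now refer to $P$,
and components are strongly connected components. A root set is \emph{alive} if it lies in a single component.
By (V2), a set $S$ learns only finitely many reports of $K$, unless $K$ is alive and has a path to $S$.
On the other hand, every agent learns every report of $R$. Consequently,
\begin{equation}\label{late}
   \mbox{in \eqref{output}, $a\to\infty$ as $t\to\infty$, and $K$ is alive for large $t$.}
\end{equation}

Let $T_r\le\infty$ be the first time at which some proposal of level $r$, say $c_r$, is known to every member of
some large root set. The time $b$ in the definition of a proposal of level $r+1$ satisfies $b\ge T_r$, and the set $B$
meets every root set. We obtain:
\begin{itemize}
\item[(Q)] If $(i,t)$ is a proposal of level $r+1$, then $t>T_r$, and every root set has a member $h$ with
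$\Pi_h(T_r)\subseteq\Pi_i(t)$. In particular, $c_r$ is an ingredient of $(i,t)$.
\end{itemize}
Thus the finite $T_r$ increase strictly, and $T_r\ge r$. At time $T_r$ every root set knows $c_r$, and no proposal of
higher level exists yet. Hence
\begin{equation}\label{clock}
   \lambda_K(T_r)=r\qquad\mbox{for all } K\in\K,\mbox{ whenever } T_r<\infty .
\end{equation}

\step{Step 4: The case where $R$ is not large.}
We show that consensus is then reached in finite time.
No large root set is contained in $R$. So a root that makes a proposal of level $r+1$ knows an event $(h,b)$ with
$h\notin R$ and $b\ge r$. By (V2), the roots make only finitely many proposals, and they know only finitely many
events of other agents. Thus $\lambda_R$ is bounded, and by \eqref{clock} and (Q) there are only finitely many
proposals altogether. By (V2) again, for each component $C$ there is a proposal $d_C$ such that
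$d_K(t)=d_C$ for all root sets $K\subseteq C$ and all large $t$.

Call a move \emph{recurrent} if it has infinitely many transfers. From some time on, only transfers of recurrent
moves arrive. Their starting times tend to infinity, since a transfer is determined by its move and its starting time.
If $(K,U,K')$ is recurrent, then $K$ is alive, and every member of $U$ can be reached from $K$ and has a path to $K'$.
We need three facts.

(i) No recurrent move ends at $R$. Its source $K$ would be contained in $R$, which Definition \ref{def:pair} excludes.

(ii) Some recurrent move ends at each alive $K'\ne R$. Let $U$ be the set of agents with a path to $K'$.
It is closed in $P$, and $K'$ is either a proper subset of $R$ or disjoint from $R$. So $(R,U,K')$ is a move,
and it is recurrent by (V2).

(iii) The recurrent moves form no cycle. All sets $U$ in such a cycle would lie in one component $C$.
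Some root set $L$ is disjoint from $C$: we take $L=R$ if $C\neq R$, and we use that $R$ is not large if $C=R$.
With $L$ as the second member of the pair, we would get a cycle in $\Gamma$.

By (i), at late times $y_R$ can only change to $d_R$. So $y_R(t)$ is eventually equal to a fixed proposal $x$.
We claim that the same holds, with the same $x$, for all alive root sets.
We argue by induction over the components, in an order compatible with the links of $P$.
Let $C$ be a component, and let the claim hold for all earlier ones.

First, for every root set $K\subseteq C$,
\begin{equation}\label{two}
   y_K(t)\in\{x,d_C\}\qquad\mbox{for large } t .
\end{equation}
This is known for $K=R$. For the other sets we use a second induction, along the acyclic order given by (iii).
The source of a recurrent move ending at $K$ lies in an earlier component or already satisfies \eqref{two}.
So each late arrival sets $y_K$ to $x$ or $d_C$. By (ii) there are infinitely many arrivals, and between them $y_K$
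can only change to $d_C$. This proves \eqref{two}.

Next, a report that a root set in $C$ learns at a sufficiently late time is of the form $(L,a)$, with $a$ large and $L$ contained
in $C$ or in an earlier component. Its content is $x$ or $d_C$. The levels are eventually constant, so late times do not
disturb $x$ at any root set in $C$.

We now repeat the second induction. If all sources of recurrent moves ending at $K$ eventually hold $x$, then all
late transfers arriving at $K$ are clean and have content $x$. So $K$ acquires $x$ and keeps it.
This proves the claim, and by \eqref{late} all states are eventually equal to $v(x)$.

\step{Step 5: Old proposals when $R$ is large.}
Now all $T_r$ are finite. Indeed, if a root knows a proposal of level $r$, then all roots know it at some time $b$, so
$T_r\le b$. Later each root knows $\Pi_R(b)$, and then it makes or already knows a proposal of level $r+1$.

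Put $D=|\K|^2+2$. A proposal is an \emph{$r$-survivor} if its level is less than $r$ and it is held by some root set at some
time $t\ge T_{r+D}$. We prove:
\begin{itemize}
\item[(S1)] An $r$-survivor is an ingredient of every proposal of level $r+2$.
\item[(S2)] For each $r$ there is at most one $r$-survivor.
\end{itemize}

Let $x=y_K(t)$ be an $r$-survivor, with $t\ge T_{r+D}$. By \eqref{clock}, $x$ is not a default at any time $s\ge T_r$.
So if a root set $L$ holds $x$ at a time $s>T_r$, then $s$ does not disturb $x$ at $L$, and either $y_L(s-1)=x$ or a clean
transfer with content $x$ arrives at $L$ at time $s$.

We use this to follow $x$ backwards from $K$ and $t$. When we reach the arrival of a clean transfer with content $x$ that
starts at a time $a\ge T_r$, we record it and continue from its source at time $a$. We stop on reaching the time $T_r$, or
the arrival of such a transfer that starts before $T_r$. In chronological order, the recorded transfers belong to
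moves $(K_{m-1},U_m,K_m)$, $m=1,\dots,n$, with $K_n=K$, and have times
\[
   T_r\le a_1<b_1<t_1\le a_2<b_2<t_2\le\dots<t_n\le t .
\]
With $a_0=T_r$ and $b_{n+1}=t$, we have for $0\le m\le n$:
\begin{equation}\label{quiet}
   \mbox{no time in $(a_m,b_{m+1}]$ disturbs $x$ at $K_m$.}
\end{equation}
Up to the arrival of $x$ at $K_m$ this holds because the arriving transfer is clean. Afterwards it holds because $K_m$ holds $x$,
up to $a_{m+1}$ by construction and up to $b_{m+1}$ because the next transfer is clean. For $m=n$, the set $K_n$ holds $x$ up to $t$.

By \eqref{quiet}, $\lambda_{K_m}$ is constant on $[a_m,b_{m+1}]$. By \eqref{clock}, this interval contains at most one of the
times $T_j$. It follows that $n\ge1$,
\[
   b_1<T_{r+1},\qquad b_n>T_{r+D-1},
\]
and that each interval $(T_j,T_{j+1})$ with $r+1\le j\le r+D-2$ contains some $b_m$. So
$W=[T_{r+1},T_{r+D-1}]$ contains at least $|\K|^2$ of the times $b_m$.

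The report $(K_0,a_1)$ has content $x$ and satisfies $\lambda_{K_0}(a_1)\ge r$. Every member of $K_0$ knows it at time
$b_1<T_{r+1}$. By (Q) it is known at every proposal of level $r+2$, which gives (S1).

To prove (S2), suppose that $x'\ne x$ is another $r$-survivor, and mark its data with primes. We claim that, for
$1\le m\le n$ and $1\le l\le n'$,
\begin{equation}\label{avoid}
   b'_l\le b_m\le b'_{l+1}\qquad\mbox{implies}\qquad U_m\cap K'_l=\emptyset .
\end{equation}
Assume that $h\in U_m\cap K'_l$.

If $a'_l\le a_m$, consider the report $(K_{m-1},a_m)$, with content $x$. The set $K'_l$ does not know it at time $a_m$, but
knows it through $h$ at time $b_m$. So some time in $(a_m,b_m]\subseteq(a'_l,b'_{l+1}]$ disturbs $x'$ at $K'_l$.
This contradicts \eqref{quiet} for $x'$.

If $a_m<a'_l$, consider the report $(K'_{l-1},a'_l)$, with content $x'$. The set $K_m$ does not know it at time $a_m$.
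Since $h\in U'_l$, the agent $h$ knows it at time $b'_l\le b_m$. Since $h\in U_m$, the set $K_m$ knows it at time $t_m$.
So some time in $(a_m,t_m]$ disturbs $x$ at $K_m$, which contradicts \eqref{quiet} for $x$.

This proves \eqref{avoid}, and the same holds with the roles of $x$ and $x'$ exchanged.
Now list the times $b_m$ and $b'_l$ that lie in $W$ in increasing order, with ties in either order, and perform the
corresponding moves one after another. Recall that $b_1$ and $b'_1$ precede $W$. When the move with time $b_m$ is performed,
the other proposal is at a set $K'_l$ with $l\ge1$ and $b'_l\le b_m\le b'_{l+1}$. By \eqref{avoid},
$(K_{m-1},K'_l)\to(K_m,K'_l)$ is an arc of $\Gamma$. The same applies to the moves of $x'$.
We obtain a walk with at least $|\K|^2$ arcs in a graph with at most $|\K|^2$ vertices and no cycle.
This is impossible, and (S2) follows.

\step{Step 6: Contraction.}
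We still assume that $R$ is large. Let $X_r$ be the set of proposals that have level at least $r$ or are held by some root
set at some time $t\ge T_r$. Let $I_r$ be the closed convex hull of their values. These intervals are nested and lie in the
convex hull of the initial values. By \eqref{late}, for each $r$ all states are eventually in $I_r$. It remains to show that the
length $|I_r|$ tends to zero.

By \eqref{clock}, the ingredients of a proposal of level $\ell\ge3$ belong to $X_{\ell-3}$. By (S2), at most one of them has
level less than $\ell-3-D$. Since there are at most $N$ proposals of each level, every ingredient of any proposal has weight at least
\[
   \alpha=\frac{1}{N(D+3)+1}
\]
in the corresponding mean.

Fix $r\ge3$ and put $s=r+D+2$. We choose a proposal $x\in X_{r-3}$ and a number $\rho\in\{r,r+2\}$ such that
\begin{itemize}
\item[(A)] $x$ is an ingredient of every proposal of level $\rho$;
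\item[(B)] every member of $X_s$ other than $x$ has level at least $\rho$.
\end{itemize}
If some proposal of level less than $r$ is held at a time $t\ge T_s$, we call it $x$ and put $\rho=r+2$.
It is both an $r$-survivor and an $(r+2)$-survivor, so (A) follows from (S1) and (B) from (S2).
If there is no such proposal, we put $x=c_{r-1}$ and $\rho=r$. Then (A) follows from (Q), and (B) is clear.

For $\theta\in[0,1]$ let
\[
   J(\theta)=\theta\,v(x)+(1-\theta)I_{r-3}.
\]
This interval contains $v(x)$ and shrinks as $\theta$ grows.
All ingredients of proposals of level at least $\rho$ have values in $I_{r-3}$. By (A), the proposals of level $\rho$ have values
in $J(\alpha)$. Every proposal of positive level has an ingredient of the preceding level, so by induction the proposals of level $\rho+j$ have
values in $J(\alpha^{j+1})$. In particular, all proposals with levels from $\rho$ to $s+2$ have values in $J=J(\alpha^{D+5})$.

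A proposal of level at least $s+3$ has its ingredients in $X_s$. By (B) and induction on the level, its value lies in $J$ as well.
Using (B) once more we get $I_s\subseteq J$, that is,
\[
   |I_{r+D+2}|\le\bigl(1-\alpha^{D+5}\bigr)\,|I_{r-3}| .
\]
Hence $|I_r|\to0$, and (a) is proved.

\step{Step 7: Finite time and invariants.}
Suppose that any two root sets intersect. Replace the right-hand side of \eqref{output} by the mean of the initial values
contained in $\Pi_K(a)$. An alive root set meets $R$ and is therefore contained in $R$. By (V2) and \eqref{late}, all agents
eventually average the same initial values, namely those that ever become known in $R$.

Conversely, let $K$ and $L$ be disjoint root sets, and suppose that some protocol achieves consensus in finite time.
Take the initial value $0$ on $K$ and $1$ elsewhere. For a history $\sigma$, let $\mu(\sigma)$ be the consensus value when
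$\sigma$ is continued with $H_K$ forever. Define $\nu(\sigma)$ in the same way with $H_L$.
The number $\mu(\sigma)$ depends only on the views in $K$ at the end of $\sigma$, and $\nu(\sigma)$ only on those in $L$.
For the empty history, $\mu=0$ and $\nu=1$. Writing $\sigma G$ for $\sigma$ followed by the round $G$, we have
\[
   \mu(\sigma H_K)=\mu(\sigma),\qquad \nu(\sigma H_K)=\nu(\sigma H),
\]
\[
   \mu(\sigma H_L)=\mu(\sigma H),\qquad \nu(\sigma H_L)=\nu(\sigma).
\]
So if $\mu(\sigma)\neq\nu(\sigma)$, then $\mu\ne\nu$ for at least one of $\sigma H_K$, $\sigma H$, $\sigma H_L$.
We pass to that history and append rounds $H_K\cap H_L$, which change neither $\mu$ nor $\nu$, until the states in $K$ equal
$\mu$ and those in $L$ equal $\nu$. Repeating this, we get a schedule on which the agents disagree infinitely often.
Its persistent graph contains $H_K$ or $H_L$ and hence belongs to $\calP$. This contradiction proves (b).

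If an agent $j$ belongs to all root sets, everyone can adopt $\xi_j(0)$ on learning it.
Conversely, suppose that $\xi^\infty=F(\xi(0))$ for all schedules with persistent graph in $\calP$.
For $K\in\K$, the constant schedule $H_K$ and (V1) show that $F$ does not depend on the initial values outside $K$.
If no agent belongs to all root sets, then $F$ is constant. This is impossible, since $F(c,\dots,c)=c$ for all $c$.
This proves (c).
\endproof

We apply the criterion to two natural conditions. The first interpolates between a spanning tree ($k=1$) and strong
connectivity ($k=N$).

\begin{cor}\label{cor:third}
Let $H$ be complete, let $1\le k\le N$, and let $\calP$ consist of the graphs with at least $k$ roots.
Then asymptotic consensus is achievable if and only if $k>N/3$. Consensus in finite time is achievable if and only if $k>N/2$.
A consensus value independent of the schedule is achievable if and only if $k=N$.
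\end{cor}

\begproof
The root sets are the sets with at least $k$ elements, which gives the last two statements.
An arc of $\Gamma$ that comes from a jump involves three disjoint root sets. For $k>N/3$ there is no such arc, so every arc
reduces $|K|+|L|$ and there is no cycle. For $k\le N/3$, take disjoint sets $K,K',L$ of size $k$ and put $U=K\cup K'$.
The graphs $H_K\cap H_U$ and $H_{K'}\cap H_U$ show that $(K,U)$ and $(K',U)$ are admissible.
Hence $(K,L)\to(K',L)\to(K,L)$ is a cycle.
\endproof

The second condition bounds the number of links that fail permanently. It shows that the criterion is finer than a count of
disjoint root sets: for $N-1\le f\le 2N-4$ every single agent is a root set, and yet consensus can be found.

\begin{cor}
Let $H$ be complete, let $N\ge3$, and let $\calP$ consist of the graphs that lack at most $f$ links.
Then asymptotic consensus is achievable if and only if $f\le 2N-4$, and consensus in finite time if and only if $f\le N-2$.
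\end{cor}

\begproof
Closing a proper subset of $V$ removes at least $N-1$ links. So all graphs in $\calP$ have a spanning tree for $f\le 2N-3$, and
$V$ is the only root set for $f\le N-2$. For $f=N-1$ all singletons are root sets. Increasing $f$ only makes the task
harder, so the second statement follows.

For an arc that comes from a jump, the sets $K$, $U\setminus K$ and $V\setminus U$ have sizes $n_1,n_2,n_3\ge1$.
Closing $K$ and $U$ removes $n_1n_2+n_1n_3+n_2n_3\ge 2N-3$ links, since $n_in_j\ge n_i+n_j-1$.
So $\Gamma$ has no cycle for $f\le 2N-4$. Equality holds for $n_1=n_2=1$, so for $f=2N-3$ the cycle from the previous proof exists with $k=1$.
\endproof

\begin{remark}[Continuous time and randomization]\rm
Steps 1 and 2 use only the isolation property (V1). It holds for the states of any causal distributed system in continuous time,
if a round is read as a unit interval with constant topology. So the necessity in (a) covers such systems, linear or not.

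In the other direction, let $g_{ij}(t)\ge0$ be locally integrable rates, supported on $H$, such that $i$ receives from $j$ when
$g_{ij}(t)>0$. Assume that the agents share a clock and that $i$ can measure $g_{ij}$. Let $j$ transmit $\Pi_j(n-1)$ during $(n-1,n]$,
and let $i$ accept it if the integer part of $\int_0^t g_{ij}$ increases during that interval. This defines a schedule whose persistent
links are those with $\int_0^\infty g_{ij}=\infty$, and our protocols apply to it.

The necessity in (a) also holds for randomized protocols that are required to converge in probability for every schedule fixed
in advance. In Steps 1 and 2, regard the states as points in the space of random variables with the metric $\mathbb{E}\min(1,|X-Y|)$,
and replace intervals of length $\eps$ by closed balls of radius $\eps/2$.
\end{remark}

\begin{remark}[One recurring topology]\rm
The hypothesis of \cite{Has} asks that a single topology be active for an infinite time. In our model with rounds, the threshold $N/3$
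is unchanged if we assume that some graph with at least $k$ roots, unknown to the agents, occurs as $G(t)$ infinitely often.
The auxiliary schedules in Steps 1 and 2 already have this property. In the final schedule, built on the cycle of Corollary \ref{cor:third},
insert one more round each time $(K,U)$ has been locked. It consists of all links except those entering $L$ and those leading
from $V\setminus U$ to $K'$. Its set of roots is $L$. It preserves the lock on $L$, and also the lock on $K'$, whose members
cannot distinguish it from the round $H_K\cap H_U$.
\end{remark}

\begin{remark}[The linear scheme]\label{rem:linear}\rm
Theorem 1 of \cite{Has} states that $\dot\xi_i=\sum_j g_{ij}(t)(\xi_j-\xi_i)$ reaches consensus whenever a strongly connected topology,
with rates bounded below, is active for an infinite time. We have not used this statement, and it fails for $N=4$.
Let $\chi$ be the indicator function of the union of the intervals $[n,n+\eps/(n+1))$, $n\ge0$, which has infinite measure. Put
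\[
   g_{21}=g_{34}=1,\qquad g_{12}=g_{23}=g_{32}=g_{43}=\chi,
\]
and let all other rates vanish. A rescaling of time and suitable diagonal entries give the normalization used in \cite{Has}.
For $\xi(0)=(1,1,-1,-1)$ we have $\xi_4=-\xi_1$ and $\xi_3=-\xi_2$, and $\delta=\xi_1-\xi_2$ satisfies
\[
   \dot\xi_1=-\chi\delta,\qquad \dot\delta=-(1+\chi)\delta+2\chi\xi_2 .
\]
Hence $|\delta(t)|\le2\int_0^te^{s-t}\chi(s)\,\mathrm{d}s\le C\eps/(n+1)$ on $[n,n+1]$, with an absolute constant $C$.
It follows that $\int_0^\infty|\dot\xi_1|\le C\eps^2\sum_n(n+1)^{-2}<1$ for small $\eps$, and $\xi_1=-\xi_4$ stays away from zero.
\end{remark}

Finally, \cite{Has} describes the consensus value of an unbalanced network as an emergent quantity, which is produced by the dynamics and
cannot be read off the initial datum. Part (c) of Theorem \ref{thm:main} shows that this is not peculiar to averaging.
In the setting of Corollary \ref{cor:third} with $N/3<k<N$, consensus can be guaranteed, but under every protocol that guarantees it,
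the value agreed on depends, for some initial datum, on how the network switches.

\end{document}
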